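# Linear Experimentation in Changing Environments: Within Four Percent of the Bayesian Loss When Two-State Arms Switch Rarely

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent chooses among a safe arm and finitely many risky arms, and sees only the payoff of the arm she pulls. Each risky arm moves independently between a hidden good state and a hidden bad state, at rates proportional to $\varepsilon$. Klumpp (2006) asked whether a linear learning rule can do about as well as a Bayesian in such a problem. We show that it can as $\varepsilon\to0$, with loss measured against an agent who sees the states. The rule keeps one exponentially smoothed score per arm and has separate rates of learning and forgetting. If each arm's two payoff distributions are mutually absolutely continuous and have finite means, a suitably tuned rule asymptotically loses at most 4% more than the optimal Bayesian strategy. These bounds do not depend on the number of arms. For binary payoffs the excess is at most 1%, and for symmetric binary payoffs it vanishes. With one symmetric binary arm and a safe payoff of one half, a single linear rule is asymptotically optimal for every signal precision.

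## 1 Introduction

An agent who has abandoned an option in a changing world must try it again from time to time, since it may have improved. Planning these trials optimally is much harder than updating beliefs. It requires solving a dynamic program over the beliefs about all options at once. This paper asks how much is lost by an agent who does no planning and only forms weighted averages.

The question comes from Klumpp (2006). In a model where information arrives whatever the agent does, he found by simulation that exponential smoothing earns almost the Bayesian payoff. In his Section 7.2 he describes a bandit with a safe arm and a risky arm that switches between two hidden states. He leaves open whether a well-chosen linear rule remains competitive there.

We answer this question for rare switches, allowing any number of independent two-state arms and general payoff distributions. When switches are rare, any sensible rule earns nearly the full-information payoff, so a ratio of payoffs says little. We therefore compare *losses* relative to full information. Theorem 2 shows that the limiting ratio of the best linear loss to the Bayesian loss is at most 1.04. It is at most 1.01 for binary payoffs, and it equals one for the symmetric binary signals that Klumpp studies. Theorem 3 shows that, with one binary arm and a safe payoff of one half, the linear learner does not need to know the success probabilities.

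The passive problem gives no reason to expect such small numbers. There the Bayesian error is of order $\varepsilon\log(1/\varepsilon)$ (Khasminskii and Zeitouni (1996)), and geometric discounting attains this order (Khammassi et al. (2025); see also Zhao et al. (2026) on linear recurrent memory). But Pambukyan and Nersisyan (2026) show that, for two symmetric Gaussian regimes, exponential smoothing has $2\log2\approx1.39$ times the Bayesian error when its memory is at most of the order of a regime's duration. In this sense, the need to experiment makes the linear rule a *better* substitute for Bayes' rule.

The reason is that the main cost of learning changes. A decline of the arm in use is noticed quickly. An improvement of an abandoned arm goes unnoticed until the arm is tried again, and this produces a larger loss, of order $\sqrt\varepsilon$. What matters is therefore how long the agent waits after each disappointment. We show that the cost of a wrong waiting schedule is an exact mean square, and that linear forgetting generates schedules for which this square is small.

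Experimentation with a changing state is studied by Rustichini and Wolinsky (1995), Keller and Rady (1999), Fryer and Harms (2018), and Meshram et al. (2018). The last two papers concern index and threshold properties of optimal strategies. The literature on piecewise-stationary bandits obtains square-root regret up to constant or logarithmic factors, without knowledge of the payoff distributions, by discounting (Garivier and Moulines (2011)) or by change detection (Li et al. (2024)). We are not aware of an earlier result that places a linear rule within a universal percentage of the optimal loss.

Our rules are closest to procedures for detecting a change with costly observations. Assaf and Ritov (1989) separate repeated sequential tests by pauses. Banerjee and Veeravalli (2012, 2013) let the pause depend on how far the test statistic fell below its threshold, and prove asymptotic optimality as the false alarm rate vanishes. Dalang and Shiryaev (2015) solve a Brownian version of the Bayesian problem. We borrow this structure of tests and pauses. Aspiration levels go back to Simon (1955), and linear forgetting for unchosen options is familiar from models of animal choice (Ito and Doya (2009)).

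Section 2 presents the model and the Bayesian benchmark. Section 3 states the main results. Section 4 constructs the rules and explains their performance. Section 5 discusses the scope of the results. Proofs are in Appendix A.

## 2 Experimentation in Changing Environments

Time is $t=1,2,\dots$. Arms $1,\dots,N$ are risky, and arm $N+1$ pays $s$ for sure. Risky arm $i$ has an unobserved state $\omega^i_t\in\{0,1\}$, called bad or good. The states are independent stationary Markov chains, unaffected by the agent. In each period a bad arm turns good with probability $a_i\varepsilon$ and a good arm turns bad with probability $b_i\varepsilon$, where $a_i,b_i>0$.

In period $t$ the agent pulls an arm $d_t$ and observes its payoff $X_t$. Arm $i$ pays an independent draw from $P_i^0$ when bad and from $P_i^1$ when good. These distributions are mutually absolutely continuous, with finite means $q_i$ and $p_i$. We put $p_{N+1}=s$ and assume
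$$p_1\ge\dots\ge p_N>s\ge\max_i q_i,\qquad s>\min_i q_i. \tag{1}$$

The first chain of inequalities is a normalization. If there is no safe arm, or some $q_i$ exceeds $s$, set $s=\max_iq_i$ and let "playing safe" mean pulling a maximizing arm and ignoring the result. Arms with $p_i\le s$ can be discarded. The last inequality in (1) says that some experiment is costly.

For a state vector $x$, let $k(x)$ be the first good arm, with $k(x)=N+1$ if there is none. Let $\pi(x)$ be the stationary probability of $x$, and let $\pi_k$ be the probability that $k(\omega_t)=k$. Neither depends on $\varepsilon$. An agent who sees the states earns $p_{k(\omega_t)}$ in expectation, so the *loss* of a strategy is
$$L=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H E\big[p_{k(\omega_t)}-X_t\big].$$
All limits in $\varepsilon$ hold the other parameters fixed.

### 2.1 Bayesian learning

Let $L_B(\varepsilon)$ be the infimum of the loss over all strategies. This is the loss of a Bayesian who knows the model and plans optimally.

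Fix an arm and drop its subscript. Write $E_0,E_1$ for expectations under independent draws from $P^0,P^1$. Let $\Lambda$ be the likelihood ratio $dP^1/dP^0$ of one draw, and let $\Lambda_n$ be the product over $n$ draws. Put $\tau=\min\{n\ge1:\Lambda_n<1\}$, $Z=\Lambda_\tau$, and
$$\kappa(\Lambda)=\frac{E_0\tau\cdot E_0(1-Z^2)}{\big(E_0(1-Z)\big)^2}. \tag{2}$$
This number is finite, because $P^0(\tau>n)\le(E_0\sqrt\Lambda)^n$. It measures how hard the arm is to monitor. Write $\kappa_i$ for its value for arm $i$.

**Proposition 1.** *As $\varepsilon\to0$,*
$$\frac{L_B(\varepsilon)}{\sqrt\varepsilon}\longrightarrow\Gamma=\sum_{1\le i<k\le N+1}\pi_k\sqrt{2a_i\,(p_i-p_k)(p_k-q_i)\,\kappa_i}\;>0. \tag{3}$$

The term $(i,k)$ is the cost of monitoring arm $i$ while arm $k$ is best. Each wasted trial costs $p_k-q_i$, and each period of an unnoticed improvement costs $p_i-p_k$.

### 2.2 Linear learning

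A *linear rule* keeps one index $\sigma^i$ for each risky arm. The agent pulls the first arm whose index reaches its aspiration level $\theta_i$, and plays safe if there is none. After pulling arm $k$ she updates
$$\begin{aligned}\sigma^k&\leftarrow(1-\alpha)\,\sigma^k+\alpha\,\psi_k(X)&&\text{if }k\le N,\\ \sigma^i&\leftarrow(1-\gamma_{ik})\,\sigma^i+\gamma_{ik}\,\bar\sigma_{ik}&&\text{for }i\ne k.\end{aligned} \tag{4}$$
The first line is exponential smoothing. The *score* $\psi_k$ is a fixed function of the current payoff with finitely many values. With binary payoffs every score is affine in $X$, so the agent can smooth the payoffs themselves. The second line is forgetting: the index of an idle arm drifts toward a constant.

Let $L_{\rm lin}(\varepsilon)$ be the infimum of the loss over all linear rules.

## 3 Relative Performance

**Theorem 2.** *Consider the model of Section 2, with any number of arms.*

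*(i) For all payoff distributions allowed there,*
$$\limsup_{\varepsilon\to0}\frac{L_{\rm lin}(\varepsilon)}{L_B(\varepsilon)}\le1.04 .$$

*(ii) If the risky payoffs lie in $\{0,1\}$, the bound is $1.01$.*

*(iii) If, in addition, $\log(p_i/q_i)$ is an integer multiple of $\log\frac{1-q_i}{1-p_i}$ for every $i$, the ratio tends to one. This includes the symmetric case $q_i=1-p_i$.*

The rules behind Theorem 2 are tuned to the parameters of the model, as the Bayesian strategy is. In the basic case much less knowledge is needed.

**Theorem 3.** *Let there be one risky arm with payoffs in $\{0,1\}$, and let $s=\frac12$. Consider the rule that pulls the risky arm when $\sigma\ge\frac12$, starts at $\sigma=\frac12$, and updates*
$$\sigma\leftarrow(1-\alpha)\sigma+\alpha X\ \text{ after a risky pull},\qquad \sigma\leftarrow(1-\gamma)\sigma+\gamma\,\tfrac{1+\alpha}2\ \text{ otherwise},$$
*where $\alpha=\varepsilon^{1/4}$ and $\gamma=\sqrt{a\varepsilon/2}\,\log2$. For every $0<q<\frac12<p<1$, its loss is at most*
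$$(1+o(1))\,\frac b{a+b}\sqrt{\frac{a\varepsilon}2}. \tag{5}$$
*If $q=1-p$, then $L_B(\varepsilon)$ is also asymptotic to (5).*

Thus one rule, which does not involve $p$ or $q$, is asymptotically optimal at every signal precision. No strategy can offer a smaller first-order guarantee valid for all pairs $(p,q)$, even one that is told the pair.

## 4 Forgetting and the Timing of Experiments

### 4.1 The loss of a rule

We work with aspiration levels $\theta_i=0$, the learning rate $\alpha=\varepsilon^{1/4}$, and rescaled indices $y^i=\sigma^i/\alpha$, started at zero. Each arm has a score $\xi=\psi(X)$ with finitely many values and $E_0\xi<0<E_1\xi$. Let $-\ell$ and $u$ be its smallest and largest values.

Each arm also has a *schedule* $\zeta$. This is a continuously differentiable function on a neighborhood of $[0,\ell]$, with $\zeta(0)=0$ and $\zeta'>0$. When arm $k$ is pulled, the index $y$ of arm $i$ moves to $y'$, where
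$$\begin{aligned} y'&=(1-\alpha)y+\xi&&\text{if }i=k,\\ \zeta(-y')&=\zeta(-y)-w_{ik}&&\text{if }i<k,\\ y'&=y+\sqrt\varepsilon\,(u-\alpha y)&&\text{if }i>k.\end{aligned} \tag{6}$$
Here $w_{ik}/\sqrt\varepsilon\to v_{ik}\in(0,\infty)$. In the second line the arm was passed over, so $y<0$. An arm whose index falls to $-z$ rests for about $\zeta(z)/w_{ik}$ periods.

For the schedule
$$\zeta_\beta(z)=\log(1+\beta z),\qquad\beta>0,$$
rule (6) is linear. In (4), take $\gamma_{ik}=1-e^{-w_{ik}}$ and $\bar\sigma_{ik}=\alpha/\beta$ for $i<k$. Take $\gamma_{ik}=\varepsilon^{3/4}$ and $\bar\sigma_{ik}=u$ for $i>k$.

Let $S_n$ be the sum of $n$ independent scores. Let $\tau=\min\{n\ge1:S_n<0\}$, $U=-S_\tau$, and $T=\zeta(U)$. Define
$$\lambda=\frac{E_0\tau}{E_0T},\qquad M=\frac{E_0T^2}{2E_0T},\qquad M'=\frac{E_1[T;\tau<\infty]}{P^1(\tau=\infty)},\qquad \kappa(\xi,\zeta)=2\lambda(M+M').$$
Here $\lambda$ is the number of pulls of a bad arm per unit of rest. When the arm turns good, $M$ is the mean remaining rest, and $M'$ is the expected further rest caused by mistaken rejections.

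**Proposition 4.** *The loss of rule (6) satisfies*
$$\limsup_{\varepsilon\to0}\frac L{\sqrt\varepsilon}\le\sum_{i<k}\pi_k\left[(p_k-q_i)\lambda_iv_{ik}+\frac{a_i(p_i-p_k)(M_i+M_i')}{v_{ik}}\right]. \tag{7}$$
*The infimum of the right side over the $v_{ik}$ is the sum in (3), with $\kappa_i$ replaced by $\kappa(\xi_i,\zeta_i)$.*

The learning rate does not appear in (7). It is small enough that the index behaves like a sum of scores during a trial. It is large enough that the cost of noticing declines, of order $\varepsilon/\alpha$, is negligible.

### 4.2 The cost of a linear schedule

Call a score *exact* if its distribution under $P^1$ is $e^\xi$ times its distribution under $P^0$. For an exact score put $Z=e^{-U}$ and $Y=1-Z$.

**Lemma 5.** *For an exact score and any schedule,*
$$\kappa(\xi,\zeta)=\kappa(e^\xi)+E_0\tau\cdot E_0\left(\frac T{E_0T}-\frac Y{E_0Y}\right)^2. \tag{8}$$

The ideal rest is therefore proportional to $1-e^{-U}$. Linear forgetting gives $\log(1+\beta U)$ instead, and the next lemma shows that this is close enough.

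**Lemma 6.** *For an exact score, $\inf_\beta\kappa(\xi,\zeta_\beta)/\kappa(e^\xi)$ is at most $1.061$ if $\xi\ge-\log10^6$. It is at most $1.02$ if $\xi\ge-4$ or if $\xi$ takes only two values.*

A general log-likelihood ratio need not be bounded below or finitely valued. The last lemma bounds the cost of replacing it by one that is.

**Lemma 7.** *Let $\tilde\Lambda$ be a positive, nonconstant mean-preserving contraction of $\Lambda$ under $P^0$. Then*
$$\frac{\kappa(\tilde\Lambda)}{\kappa(\Lambda)}\le\left(\frac{1-E_0\sqrt\Lambda}{1-E_0\sqrt{\tilde\Lambda}}\right)^8.$$

## 5 Discussion

In Klumpp's evolutionary example, linear learners displace Bayesians because they save a cost of computation. Theorem 2 shows how small a saving suffices to make a linear rule more profitable when agents must experiment. For small $\varepsilon$, it is enough to save slightly more than 4% of the Bayesian's own loss, or 1% with binary payoffs. The resulting behavior has a simple description: the agent learns much faster than she forgets, and she stays away longer after a sharper disappointment.

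The results have three limits. They are first-order statements as $\varepsilon\to0$, and we do not claim that the convergence is uniform in the other parameters. We do not claim that 1.04 and 1.01 are the best constants, or that a positive gap is unavoidable outside case (iii). Finally, correlated arms and arms with more than two states are not covered.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line and do not depend on $\varepsilon$ or on time.

### Proof of Proposition 4

Step 1 constructs potential functions. Steps 2–4 give rough bounds on the frequency of mistakes. Steps 5 and 6 compute the two first-order costs, and Step 7 adds them.

For a variable $W_t$ and an event $A_t$, write $\langle W;A\rangle=H^{-1}\sum_{t\le H}E[W_t1_{A_t}]$ and $\langle A\rangle=\langle1;A\rangle$. We omit terms that vanish as $H\to\infty$ for fixed $\varepsilon$. For the index of a given arm, write $y=y_t$, $y'=y_{t+1}$, and $\Delta G=G(y')-G(y)$.

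Two facts are used throughout. First, (6) keeps $y$ in $[-\ell,u/\alpha]$, and when the arm is not pulled,
$$0\le y'-y\le C\sqrt\varepsilon,\qquad y'-y\ge c\sqrt\varepsilon\ \text{ if }\alpha y\le u/2. \tag{9}$$
Second, for any set $\mathcal X$ of state vectors, the sum of $\Delta G$ telescopes over each visit to $\mathcal X$. Switches have frequency $O(\varepsilon)$, so
$$\langle\Delta G;\omega\in\mathcal X\rangle=O(\varepsilon\sup|G|), \tag{10}$$
where the supremum is over $[-\ell,u/\alpha]$.

**Step 1. Potentials.** Consider a distribution of the score with negative mean. Let $F$ be Lipschitz on $[-\ell,0]$, and suppose $F(0)=\chi E\tau+EF(-U)$ for some $\chi\ge0$. We claim that $F$ has a Lipschitz extension to $[-\ell,\infty)$ with
$$F(y)=\chi+EF(y+\xi)\qquad(y\ge0), \tag{11}$$
and that the extension is bounded if $\chi=0$.

For $y\ge0$ put $F(y)=E[\chi\tau_y+F(y+S_{\tau_y})]$, where $\tau_y=\min\{n:y+S_n<0\}$. This agrees with the given value at zero, satisfies (11), and is bounded if $\chi=0$.

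For the Lipschitz property, let $\tilde F$ extend the original function linearly to $y>0$ with slope $\chi E\tau/EU$. Set $G(z)=\chi E\tau+E\tilde F(z-U)-\tilde F(z)$ for $z\ge0$, and $G(z)=0$ for $z<0$. Then $G(0)=0$ and $G(z)=0$ for $z\ge\ell$, so $G$ is Lipschitz with support in $[0,\ell]$. Let $W_j$ be the sum of $j$ independent copies of $U$. Splitting the walk at its successive strict minima gives
$$F(y)=\tilde F(y)+\sum_{j\ge0}EG(y-W_j).$$
The expected number of $W_j$ in an interval of length $\ell+1$ is bounded uniformly in the interval. Hence $F$ is Lipschitz.

Under $P^0$ we apply the claim to two functions, written in terms of $z=\zeta(-y)$:
$$F_1=-\lambda z\ \ (\chi=1),\qquad F_2=\tfrac12z^2-Mz\ \ (\chi=0).$$
The condition at zero holds by the definitions of $\lambda$ and $M$.

For the good state, choose $\eta>0$ with $E_1e^{-\eta\xi}=1$, and let $\rho=E_1e^{-\eta\xi/2}<1$. The tilted distribution $e^{-\eta\xi}P^1$ gives the score a negative mean. Under it, apply the claim with $\chi=0$ to $F_3(y)=e^{\eta y}(\zeta(-y)+M')$. The condition at zero reads $M'=E_1[T+M';\tau<\infty]$, which is true. The function $\varphi=e^{-\eta y}F_3$ then satisfies
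$$\varphi(y)=\zeta(-y)+M'\ \ (y\le0),\qquad \varphi(y)=E_1\varphi(y+\xi)\ \ (y\ge0), \tag{12}$$
together with $0\le\varphi\le Ce^{-\eta y}$ and $|\varphi'|\le Ce^{-\eta y}$ almost everywhere.

Moreover, $\varphi$ is nonincreasing. Indeed, let $K<\infty$ be the essential supremum of $e^{\eta y/2}\max(\varphi'(y),0)$. We have $\varphi'<0$ on $(-\ell,0)$, and differentiating the second equation in (12) gives $K\le\rho K$. So $K=0$.

**Step 2. Bad arms.** Condition on the whole path of states. A pull of a bad arm $j$ changes its index in expectation by at most $E_0\xi<0$. Otherwise the index rises by at most $C\sqrt\varepsilon$. Its range has length at most $C/\alpha$. Therefore, in $n$ consecutive periods containing $J$ switches of arm $j$, the expected number of pulls of $j$ while it is bad is at most
$$C\big((1+J)/\alpha+n\sqrt\varepsilon\big). \tag{13}$$
In particular, $\langle j\text{ bad},\,d=j\rangle=O(\sqrt\varepsilon)$.

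**Step 3. Good arms.** For arm $i$ let $V=e^{-\eta y/2}$, which is bounded. Choose $c_0\in(0,u/2]$ with $\rho e^{\eta c_0/2}<1$, and suppose the arm is good at $t$.

If $\alpha y\le c_0$, a pull multiplies $V$ in expectation by at most $\rho e^{\eta c_0/2}$. By (9), any other period multiplies it by at most $1-c\sqrt\varepsilon$. If $\alpha y>c_0$, then $V_{t+1}\le Ce^{-c/\alpha}$. So, given the past and the whole path of states,
$$E\,V_{t+1}\le\big(1-c\sqrt\varepsilon-c\,1_{\{d_t=i\}}\big)V_t+Ce^{-c/\alpha}. \tag{14}$$
With (10) this gives
$$\langle V;i\text{ good}\rangle=O(\sqrt\varepsilon),\qquad\langle V;i\text{ good},\,d=i\rangle=O(\varepsilon). \tag{15}$$
If $d\ne k(\omega)$, then either a bad arm is pulled, or a good arm has $y<0$ and hence $V>1$. Thus
$$\langle d\ne k(\omega)\rangle=O(\sqrt\varepsilon). \tag{16}$$

**Step 4. Two mistakes at once.** For distinct risky arms $i$ and $j$, we claim
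$$\langle V^i;\,i\text{ good},\,j\text{ bad},\,d=j\rangle=o(\sqrt\varepsilon),\qquad\langle i,j\text{ good},\,y^i<0,\,y^j<0\rangle=o(\sqrt\varepsilon). \tag{17}$$
Let $n=\lceil\varepsilon^{-2/3}\rceil$, and call an arm *fresh* if it switched in the last $n$ periods. If an arm is good and not fresh, iterating (14) bounds the expectation of its $V$, given the path of states, by $C(1-c\sqrt\varepsilon)^n+C\varepsilon^{-1/2}e^{-c/\alpha}=o(\varepsilon)$.

Up to $o(\varepsilon)$, the second quantity in (17) is therefore at most the probability that both arms are fresh. This is $O(\varepsilon^2n^2)=O(\varepsilon^{2/3})$.

For the first quantity we may likewise assume that $i$ is fresh. Switches of $i$ have frequency $O(\varepsilon)$ and are independent of those of $j$. Apply (13) to the $n$ periods following each of them. The result is $O(\varepsilon(1/\alpha+n\sqrt\varepsilon))=O(\varepsilon^{3/4})$.

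**Step 5. The frequency of trials.** Fix a state $x$, put $k=k(x)$, and consider an arm $i<k$, which is bad in $x$. Write $w=w_{ik}$. Call a period *regular*, and write $R$ for this event, if $\omega_t=x$, $d_t=k$ and $y'<0$.

If $\omega_t=x$ and $y'\ge0$, then $d_{t+1}\le i$. So either the state switches or $d_{t+1}\ne k(\omega_{t+1})$. By (16), the periods in state $x$ that are not regular have frequency $O(\sqrt\varepsilon)$.

First take $G(y)=\alpha y^2$, which is $O(1/\alpha)$. When $i$ is pulled, the conditional expectation of $\Delta G$ is at most $-c\alpha y+C\alpha$. By (9), $\Delta G\le C\alpha\sqrt\varepsilon$ in regular periods, and $\Delta G\le C\sqrt\varepsilon$ in the remaining periods. So (10) gives
$$\langle\alpha y;\,\omega=x,\,d=i\rangle=O(\varepsilon^{3/4}). \tag{18}$$

Now let $F$ be $F_1$ or $F_2$. When $i$ is pulled, (11) shows that $F(y')$ has conditional expectation
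$$F((1-\alpha)y)-\chi=F(y)-\chi+O(\alpha y).$$
In the other periods that are not regular, $\Delta F=O(\sqrt\varepsilon)$. Hence (10) and (18) give
$$\langle\Delta F;R\rangle=\chi\,\langle\omega=x,\,d=i\rangle+O(\varepsilon^{3/4}).$$
In a regular period $z=\zeta(-y)$ falls by exactly $w$. So $\Delta F_1=\lambda w$ and $\Delta F_2=-w(z-M)+w^2/2$. We conclude that
$$\langle\omega=x,\,d=i\rangle=\lambda w\,\pi(x)+O(\varepsilon^{3/4}) \tag{19}$$
and $\langle z;R\rangle=M\pi(x)+o(1)$. Since $\varphi$ is bounded and $\varphi(y')=z-w+M'$ on $R$,
$$\langle\varphi(y');\omega=x\rangle=(M+M')\,\pi(x)+o(1). \tag{20}$$

**Step 6. The delay.** Now fix a state $x$ with $i=k(x)\le N$. Let $x'$ be $x$ with arm $i$ turned bad, and put $k=k(x')$ and $w=w_{ik}$. We follow $\varphi$ along the index of arm $i$ in state $x$.

When $i$ is pulled, (12) shows that $\Delta\varphi$ has conditional expectation $\varphi((1-\alpha)y)-\varphi(y)\le C\alpha V$. When $d=k$ and $y'<0$, we have $\Delta\varphi=-w$. In all other periods $\Delta\varphi\le0$.

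The periods with $\omega=x$, $d=k$ and $y'\ge0$ have frequency $o(\sqrt\varepsilon)$. To see this, note that $0\le y'\le C\sqrt\varepsilon$, so $V_{t+1}\ge\frac12$. In period $t+1$, either the state has switched, or $i$ is pulled, or a bad arm ranked before $i$ is pulled. These cases are covered by (15) and (17). Using (15) again,
$$\langle\Delta\varphi;\omega=x\rangle\le-w\,\langle\omega=x,\,d=k\rangle+o(\varepsilon). \tag{21}$$

The increments of the bounded process $\varphi(y_t)1_{\{\omega_t=x\}}$ average to zero. Given $\omega_t$, the next state is independent of $y_{t+1}$. Since $\varphi\ge0$,
$$0\le\langle\Delta\varphi;\omega=x\rangle+\sum_{\tilde x\ne x}\Pr(\tilde x\to x)\,\langle\varphi(y');\omega=\tilde x\rangle .$$
By (20), the term $\tilde x=x'$ is $a_i\varepsilon\,\pi(x')(M+M')+o(\varepsilon)$. States in which $i$ is good contribute $O(\varepsilon^{3/2})$ by (15), because $\varphi(y')\le CV$. All other states require two switches and contribute $O(\varepsilon^2)$. With (21),
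$$\langle\omega=x,\,d=k\rangle\le\frac{a_i\varepsilon\,\pi(x')(M+M')}{w}+o(\sqrt\varepsilon). \tag{22}$$

**Step 7. The total.** Pulling an arm $i<k(x)$ in state $x$ costs $p_{k(x)}-q_i$, and its frequency is (19).

Suppose instead that $d>i=k(x)$, so that $y^i<0$, and define $x'$ and $k$ as in Step 6. If $d<k$, a bad arm is pulled. If $d>k$, the good risky arm $k$ also has a negative index. Both cases have frequency $o(\sqrt\varepsilon)$ by (17). The case $d=k$ costs $p_i-p_k$, and its frequency is bounded by (22).

The map $x\mapsto(i,x')$ is a bijection onto the pairs with $i<k(x')$. Summing gives (7). The last assertion follows from $\inf_{v>0}(Av+B/v)=2\sqrt{AB}$ for $A,B\ge0$. ∎

### Proof of Lemma 5

All expectations are under $P^0$. A change of measure gives $M'=E[ZT]/EY$. Put $A=T/ET$ and $B=Y/EY$. Since $Z=1-Y$,
$$\frac{\kappa(\xi,\zeta)}{E\tau}=EA^2+\frac{2E[ZA]}{EY}=EA^2-2E[AB]+\frac2{EY}.$$
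Since $1-Z^2=2Y-Y^2$, we also have $\kappa(e^\xi)/E\tau=2/EY-EB^2$. Subtracting gives (8). ∎

### Proof of Lemma 6

Expectations are under $P^0$. By (2) and (8),
$$\frac{\kappa(\xi,\zeta)}{\kappa(e^\xi)}-1=\frac{E\big(T\cdot EY/ET-Y\big)^2}{E[Y(2-Y)]}. \tag{23}$$

**Step 1. A bound from the range of $T/Y$.** Suppose $\mu_-\le T/Y\le\mu_+$. Under the probability weighted by $Y$, the ratio $T/Y$ has mean $\mu=ET/EY$ and variance at most $(\mu_+-\mu)(\mu-\mu_-)$. Use $Y^2\le Y$ in the numerator of (23) and $Y(2-Y)\ge Y$ in the denominator. This bounds (23) by
$$\frac{(\mu_+-\mu)(\mu-\mu_-)}{\mu^2}\le\frac{(\mu_+-\mu_-)^2}{4\mu_+\mu_-}. \tag{24}$$

**Step 2. Two choices of $\beta$.** We claim that $\mu_-\le\log(1+\beta z)/(1-e^{-z})\le\mu_+$ on $(0,\bar z]$ in each row below.

| $\bar z$ | $\beta$ | $\mu_-$ | $\mu_+$ | Bound (24) |
|---|---|---|---|---|
| $4$ | $2.5$ | $1.91$ | $2.5$ | $<0.019$ |
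| $\log10^6$ | $4$ | $2.48$ | $4.04$ | $<0.061$ |

Let $f(z)=\log(1+\beta z)-\mu(1-e^{-z})$. Then $f(0)=0$, and $f'$ has the sign of the convex function $\beta e^z-\mu(1+\beta z)$.

For $\mu=\mu_+\ge\beta$, the function $f$ first falls and then rises. So it suffices to check $f(\bar z)\le0$. Indeed,
$$\log11<2.40<2.5(1-e^{-4}),\qquad\log(1+4\log10^6)<4.031<4.04(1-10^{-6}).$$

For $\mu=\mu_-$, a negative minimum of $f$ on $[0,\infty)$ could occur only at the larger root $z^*$ of $\beta e^z=\mu(1+\beta z)$. There $f=\log r+\beta/r-\mu$, with $r=1+\beta z^*$. In the first row, $\log r+\beta/r\ge1+\log2.5>1.91$. In the second row, $4e^{1.4}<2.48\cdot6.6$ shows that $z^*>1.4$. Hence $\log r+4/r>\log6.6+4/6.6>2.49$.

Since $0<U\le\ell$, this proves the lemma except for two-valued scores with $\ell>4$.

**Step 3. Two-valued scores.** As $\beta\to\infty$, $T/ET\to1$ boundedly. So (23) tends to
$$\frac{\operatorname{Var}Z}{1-EZ^2}\le\frac{EZ^2}{1-EZ^2}.$$
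It suffices to prove $EZ^2\le e^{-\ell}$, because $1/(e^4-1)<0.019$.

Define a measure on $[0,\infty)$ by $\mathcal R(B)=\sum_{n\ge0}P^1(S_n\in B,\tau>n)$. Reversing the order of the increments shows that $\mathcal R(B)$ is the expected number of times at which the walk lies in $B$ and equals its running maximum. The Markov property at the first such time gives
$$\mathcal R[y,y+r)\le\mathcal R[0,r). \tag{25}$$

Let $\bar q=P^0(\xi=-\ell)$. The walk turns negative by a downward step from some $y\in[0,\ell)$, and then $Z=e^{y-\ell}$. Under $P^0$, this $y$ has distribution $\bar q\,e^{-y}\mathcal R(dy)$. Therefore
$$1=\bar q\int_{[0,\ell)}e^{-y}\,\mathcal R(dy),\qquad EZ^2=e^{-\ell}\,\bar q\int_{[0,\ell)}e^{-(\ell-y)}\,\mathcal R(dy).$$
The upper level sets of the second integrand are intervals ending at $\ell$. Those of the first are intervals of the same lengths starting at $0$. By (25), the second integral is at most the first. ∎

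### Proof of Lemma 7

We use the Spitzer–Baxter identity (Feller (1971), Chapters XII and XVIII). For a random walk $S_n$ with first negative epoch $\tau$, and for $j\ge0$ and $0<r<1$,
$$1-E\big[r^\tau e^{jS_\tau}\big]=\exp\Big(-\sum_{n\ge1}\frac{r^n}n\,E\big[e^{jS_n};S_n<0\big]\Big).$$
Take $S_n=\log\Lambda_n$ under $P^0$, and let $r\uparrow1$. The cases $j=1,2$ give $E_0(1-Z)$ and $E_0(1-Z^2)$. The case $j=0$, divided by $1-r$, gives $\log E_0\tau=\sum_nP^0(S_n\ge0)/n$. Together they yield
$$\log\kappa(\Lambda)=\sum_{n\ge1}\frac1nE_0G(\Lambda_n),\qquad G(z)=1-\big((1-z)^+\big)^2.$$

The function $8\sqrt z-G(z)$ is concave, since it is continuously differentiable on $(0,\infty)$ with second derivative $-2z^{-3/2}+2\cdot1_{\{z<1\}}\le0$. Replacing one factor at a time shows that $\tilde\Lambda_n$ is a mean-preserving contraction of $\Lambda_n$. Hence
$$E_0G(\tilde\Lambda_n)-E_0G(\Lambda_n)\le8\Big[\big(E_0\sqrt{\tilde\Lambda}\big)^n-\big(E_0\sqrt\Lambda\big)^n\Big].$$
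Divide by $n$ and sum. ∎

### Proof of Proposition 1

Step 1 gives the upper bound. Steps 2–4 prove a lower bound valid for every strategy. Positivity of $\Gamma$ follows from (1), by taking $k=N+1$ and an arm with $q_i<s$.

**Step 1. Upper bound.** For each arm, take increasing finite partitions of the payoff space that generate the Borel sets. Let $\Lambda^{(j)}$ be the conditional expectation of $\Lambda$ under $P^0$ given the $j$th partition. It is a mean-preserving contraction of $\Lambda$ and converges to $\Lambda$ in $L^1$. By Lemma 7,
$$\limsup_j\kappa(\Lambda^{(j)})\le\kappa(\Lambda). \tag{26}$$
The score $\log\Lambda^{(j)}$ is exact. With the schedule $\zeta(z)=1-e^{-z}$, the square in (8) vanishes. Proposition 4 now gives $\limsup L_B/\sqrt\varepsilon\le\Gamma$.

**Step 2. A verification function.** Fix an arm, and let $I=\inf_{n\ge0}\Lambda_n$ with $\Lambda_0=1$. Under $P^1$ we have $0<I\le1$. Splitting at $\tau$ and changing measure gives
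$$E_1I=E_0(1-Z)+E_0Z^2\cdot E_1I.$$
Put
$$g=\frac1{E_1I}=\frac{E_0(1-Z^2)}{E_0(1-Z)},\qquad c_*=\frac{E_0(1-Z^2)}{2E_0\tau},$$
so that $g^2/(2c_*)=\kappa(\Lambda)$. Define $h$ by $h(0)=0$ and
$$h'(r)=g\,E_1(1-rI)^+ .$$
This form is borrowed from optimal stopping for random walks (Darling et al. (1972), Mordecki (2002)). The function $h$ is increasing and concave, and $h(r)=o(r)$ as $r\to\infty$. Also
$$h'(r)\ge g-r,\quad\text{with equality for }r\le1. \tag{27}$$

Let $\Phi(r)=h(r)-E_0h(r\Lambda)$, so that $\Phi'(r)=h'(r)-E_1h'(r\Lambda)$. We can write $I=\min(1,\Lambda I')$, with $I'$ an independent copy of $I$. Hence $\Phi'\ge0$, with equality for $r\ge1$. So $\Phi\le\Phi(1)$, with equality on $[1,\infty)$.

It follows that $h(1)=\Phi(1)E_0(\tau\wedge n)+E_0h(\Lambda_{\tau\wedge n})$. Fatou's lemma and (27) give
$$\Phi(1)\,E_0\tau\le h(1)-E_0h(Z)=g\,E_0(1-Z)-\tfrac12E_0(1-Z^2)=\tfrac12E_0(1-Z^2).$$
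Therefore
$$c_*+E_0h(r\Lambda)\ge h(r)\qquad\text{for all }r\ge0. \tag{28}$$

**Step 3. The loss in a block.** Fix a strategy, and divide time into blocks of $n=\lceil\varepsilon^{-3/4}\rceil$ periods. Number the periods of one block $1,\dots,n$. Condition on the earlier history and on the state $x$ in period 1. Put $k=k(x)$, and let $E^\circ$ denote expectation when the state remains $x$ throughout the block.

The expected loss is nonnegative along every path of states, so we may count only some paths. The constant path has probability at least $1-C\varepsilon n$. On it, each pull of an arm $i<k$ costs $A_i=p_k-q_i$.

For $i<k$ and $2\le m\le n$, consider the path whose only switch makes arm $i$ good from period $m$ on. It has probability at least $a_i\varepsilon(1-C\varepsilon n)$. On it, each period $t\ge m$ with $d_t\ne i$ costs at least $p_i-p_k$. The probability of $d_t\ne i$ on this path is
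$$E^\circ\Big[1_{\{d_t\ne i\}}\prod_{m\le l<t,\ d_l=i}\frac{dP_i^1}{dP_i^0}(X_l)\Big].$$
Let $Q^i_t$ be the sum of these products over $2\le m\le t$, and put $B_i=a_i\varepsilon(p_i-p_k)$. The expected loss in the block is at least
$$(1-C\varepsilon n)\sum_{i<k}E^\circ\sum_{t=1}^n\Big[A_i1_{\{d_t=i\}}+B_iQ^i_t1_{\{d_t\ne i\}}\Big]. \tag{29}$$

**Step 4. One arm at a time.** Fix $i<k$ with $A_i,B_i>0$. The other arms contribute nonnegative amounts to (29), and their terms in (3) are zero. Put $\nu=\sqrt{c_*B_i/A_i}$ and $r_t=\nu Q_t^i$. Then $r_1=0$. If $d_t=i$, then $r_{t+1}=r_t\Lambda+\nu$, and otherwise $r_{t+1}=r_t+\nu$. The $i$th term of the sum in (29) equals $(A_i/c_*)J$, where
$$J=E^\circ\sum_{t=1}^n\big[c_*1_{\{d_t=i\}}+\nu r_t1_{\{d_t\ne i\}}\big].$$

Add $h(r_{t+1})-h(r_t)$ to the $t$th summand. If $d_t=i$, the result has nonnegative conditional expectation by (28). If $d_t\ne i$, it is at least $\nu g-\nu^2/2$ by (27). The expected number of pulls of $i$ is at most $J/c_*$. By concavity, $E^\circ h(r_{n+1})\le h(n\nu)$. Hence
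$$J+h(n\nu)\ge(\nu g-\nu^2/2)(n-J/c_*).$$
As $\varepsilon\to0$ we have $\nu\to0$ and $n\nu\to\infty$, so $h(n\nu)=o(n\nu)$. Thus $J\ge(1-o(1))n\nu g$, uniformly over strategies and histories.

Per period, arm $i$ therefore contributes at least
$$(1-o(1))\,\frac{A_i\nu g}{c_*}=(1-o(1))\sqrt{2A_iB_i\kappa_i}.$$
Summing over $i<k$ and averaging over $x$ gives $\liminf L_B/\sqrt\varepsilon\ge\Gamma$. ∎

### Proof of Theorem 2

By Propositions 1 and 4, it suffices to bound $\inf_{\xi,\beta}\kappa(\xi,\zeta_\beta)/\kappa_i$ for each arm by the square of the claimed constant.

For binary payoffs take $\xi=\log\Lambda$, which is exact and two-valued. Lemma 6 gives the bound $1.02<1.01^2$, which proves (ii).

Under the condition in (iii), the upward step of the walk is an integer multiple of the downward step. Then $U=\ell$ always, and the square in (8) is zero. This proves (iii), since $L_{\rm lin}\ge L_B$.

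For (i), let $\Lambda^{(j)}$ be as in (26). Put $\delta=10^{-6}$ and
$$\tilde\Lambda=\delta+(1-\delta)\Lambda^{(j)},\qquad\xi=\log\tilde\Lambda\ge-\log10^6.$$

**Step 1. The information lost.** The variable $\tilde\Lambda$ is a mean-preserving contraction of $\Lambda^{(j)}$. Since $\sqrt{\tilde\Lambda}\le\sqrt\delta+\sqrt{\Lambda^{(j)}}$,
$$\big|\sqrt{\tilde\Lambda}-1\big|=\frac{(1-\delta)\,|\Lambda^{(j)}-1|}{\sqrt{\tilde\Lambda}+1}\ge(1-\sqrt\delta)\,\big|\sqrt{\Lambda^{(j)}}-1\big|.$$
For a nonnegative variable $W$ with mean one, $1-E\sqrt W=\frac12E(\sqrt W-1)^2$. Lemma 7 therefore gives
$$\kappa(\tilde\Lambda)\le0.999^{-16}\,\kappa(\Lambda^{(j)})<1.017\,\kappa(\Lambda^{(j)}).$$

**Step 2. The true good state is more favorable.** The score $\xi$ is exact if $P^1$ is replaced by $\hat P=\delta P^0+(1-\delta)P^1$. Let $\hat M'$ and $\hat\varphi$ be the constant and the function in (12) for $\hat P$.

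For nonincreasing $f$, the variables $\Lambda^{(j)}$ and $f(\xi)$ are oppositely ordered. So $E_1f(\xi)=E_0[\Lambda^{(j)}f(\xi)]\le E_0f(\xi)$, and hence $E_1f(\xi)\le\hat Ef(\xi)$. In particular $E_1\xi\ge\hat E\xi>0$, so Proposition 4 applies to this score.

Since $\hat\varphi$ is nonincreasing, $\hat\varphi(S_{n\wedge\tau})$ is a nonnegative supermartingale under $P^1$. Thus
$$\hat M'\ge E_1[T+\hat M';\tau<\infty],$$
which says $M'\le\hat M'$. The quantities $\lambda$ and $M$ depend only on $P^0$. So $\kappa(\xi,\zeta)$ is at most its value under $\hat P$, to which Lemma 6 applies.

Combining the two steps with (26),
$$\inf_{\xi,\beta}\frac{\kappa(\xi,\zeta_\beta)}{\kappa_i}\le1.061\times1.017<1.08<1.04^2 .\qquad∎$$

### Proof of Theorem 3

With $y=(\sigma-\frac12)/\alpha$, the rule is (6) with $\xi=X-\frac12$, $\zeta=\zeta_2$ and $v=\sqrt{a/2}\,\log2$. Here $U=\frac12$ and $T=\log2$ always. For this simple random walk, $E_0\tau=1/(1-2q)$ and $P^1(\tau<\infty)=(1-p)/p$. Hence
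$$\big(\tfrac12-q\big)\lambda=\frac1{2\log2},\qquad\big(p-\tfrac12\big)(M+M')=\frac{\log2}4.$$
Neither expression depends on $p$ or $q$. The bound (7) becomes
$$\frac b{a+b}\left[\frac v{2\log2}+\frac{a\log2}{4v}\right]=\frac b{a+b}\sqrt{\frac a2}.$$
If $q=1-p$, then $Z=q/p$ and $E_0\tau=1/(2p-1)$, so $\kappa(\Lambda)=(2p-1)^{-2}$. Formula (3) then gives the same value for $\Gamma$. ∎
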